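# Nonparametric Regression with Missing Responses and Dependent Errors: How Much Must the Scale Depend on Auxiliary Covariates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharp minimax theory for regression with responses missing at random (MAR) and a scale depending on $D$ auxiliary covariates assumes independent errors. We find how far this assumption can be dropped. The regression function has Sobolev smoothness $\alpha\ge1$, the nuisance functions are bounded away from zero and infinity, and the errors are independent of the design and of the missing mechanism. If the nuisance functions are known and the scale is fixed and varies with the auxiliary covariates, the independent-error rate and constant are attained under arbitrary dependence. They are also attained with unknown nuisance functions, under moment conditions and a vanishing sample mean of the errors. This covers Gaussian long memory of every polynomial order. For an unknown $\beta$-Hölder scale whose auxiliary part is small and not spiky, we prove a lower bound and match it. Not knowing the scale raises the required amount of heteroscedasticity if and only if $D+1>4\alpha\beta$.

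**Key Words:** Adaptation, Curse of multidimensionality, Heteroscedasticity, Long memory, MAR, Sharp minimaxity

## 1. Introduction

Consider the heteroscedastic regression

$$Y_l=m(X_l)+\sigma(X_l,\mathbf Z_l)\epsilon_l,\qquad l=1,\dots,n,\tag{1}$$

where $(X_l,\mathbf Z_l)$ has density $f$ on $[0,1]^{D+1}$, $D\ge1$. We observe $(X_l,\mathbf Z_l,A_lY_l,A_l)$, where $A_l$ is Bernoulli with availability likelihood $w(X_l,\mathbf Z_l)$. The aim is to estimate $m$ under the mean integrated squared error (MISE). For independent errors, Efromovich (2013) and, with missing responses, Jiang and Efromovich (JE below) found the sharp minimax risk over a Sobolev class with parameters $(\alpha,Q)$. It is asymptotic to

$$\mathcal P_n:=P(\alpha,Q)(d/n)^{2\alpha/(2\alpha+1)},\qquad d:=\int_0^1\frac{dx}{\mathcal I(x)},\qquad \mathcal I(x):=\int fw\sigma^{-2}\,d\mathbf z,\tag{2}$$

where $P(\alpha,Q):=[\alpha/(\pi(\alpha+1))]^{2\alpha/(2\alpha+1)}[Q(2\alpha+1)]^{1/(2\alpha+1)}$ is the constant of Pinsker (1980). In that theory the auxiliary covariates affect only the constant.

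The literature on dependent errors suggests that (2) is fragile. If the scale is constant and the error covariances decay like $|l-k|^{-\gamma}$, $0<\gamma<1$, then the minimax rate is $n^{-2\alpha/(2\alpha+1)}+n^{-\gamma}$ (Yang, 2001). Kulik and Raimondo (2009) found the same long-memory phase for a scale $\sigma(x)$. The known remedy is to estimate only the shape $m-\int m$ (Efromovich, 1999).

The main aim of this article is to show that auxiliary covariates in the scale remove this obstacle for $m$ itself, and to find how strongly they must enter. Dependence does its damage through the sample mean $\bar\epsilon$ of the errors, which adds $\bar\epsilon\,\sigma(x,\mathbf z)$ to the regression. When the scale varies with $\mathbf z$, this term is not a function of $x$ and can be separated from $m$. The cost of the separation is the subject of our lower bounds.

Several ingredients have predecessors. Identification through heteroscedasticity is familiar in econometrics (Chen, Dahl and Khan, 2005; Lewbel, 2012). Centered random weights cancel arbitrary noise in linear regression (Granichin, 2004), and an orthogonality condition on the scale appears for long memory in Guo and Koul (2008). Our estimator uses the expectile score of Newey and Powell (1987) and split-sample instruments (Angrist and Krueger, 1995). Its error has the form known from many weak instruments (Chao and Swanson, 2005). Moment matching is used for variance problems by Kotekal and Kundu (2023) and Aronow and Lopatto (2026). We know of no earlier version of the risk formulas and thresholds below.

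Section 2 presents the results, Section 3 contains the proofs, and Section 4 concludes. As in JE, a *dealer* knows $f,w,\sigma,\alpha,Q$, while a *statistician* has only the data and some stated bounds. We write $\|\cdot\|$ for the Lebesgue $L_2$ norm, a bar for an average over the sample, and $c,C$ for positive constants not depending on $n$.

## 2. Asymptotic Theory

Let $\varphi_0=1$ and $\varphi_j(x)=2^{1/2}\cos(\pi jx)$. Set

$$\|m\|_\alpha^2:=\sum_{j\ge0}[1+(\pi j)^{2\alpha}]\langle m,\varphi_j\rangle^2,\qquad \mathcal E(\alpha,Q):=\{m:\|m\|_\alpha^2\le Q\},\qquad \psi_n:=n^{-\alpha/(2\alpha+1)}.$$

**Assumption 2.1.** *The triplets $(X_l,\mathbf Z_l,A_l)$ are independent and identically distributed, and the vector $(\epsilon_1,\dots,\epsilon_n)$ is independent of all of them. The functions $f,w,\sigma$ are measurable with values in $[L^{-1},L]$, and only $\sigma$ may depend on $n$. Also $\alpha\ge1$ and $0<Q\le L$.*

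Put $p:=fw$ and

$$s(x):=\frac{\int p\sigma^{-1}d\mathbf z}{\mathcal I(x)},\qquad \eta(x,\mathbf z):=1-\frac{s(x)}{\sigma(x,\mathbf z)},\qquad \Delta^2:=\int p\,\eta^2\,dx\,d\mathbf z.\tag{3}$$

The function $s$ minimizes $\int p(1-h/\sigma)^2$ over functions $h(x)$. Hence $\Delta$ is of the same order as $\|u\|$, where $u:=\sigma-\int\sigma\,d\mathbf z$ is the *auxiliary part* of the scale. In particular, $\Delta=0$ exactly when the scale does not depend on $\mathbf z$.

### 2.1 Known Design, Availability Likelihood and Scale

For $0<v\le1$, let $\mathcal N(v)$ be the class of error laws with $\mathbb E\epsilon_l=0$, $\mathbb E\epsilon_l^2=1$ and

$$[n(n-1)]^{-1}\sum_{l\ne k}\mathbb E\epsilon_l\epsilon_k\le v.$$

The class $\mathcal N(1)$ allows any dependence whatever.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $\Gamma_n:=n\Delta^2+v_n^{-1}\to\infty$.*

*(a) There is a dealer's estimator, using $v_n$ but not the error law, such that*

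$$\sup_{\mathcal N(v_n)}\ \sup_{m\in\mathcal E(\alpha,Q)}\mathrm{MISE}\le\Big[\mathcal P_n+\frac{\|s\|^2}{n\Delta^2+v_n^{-1}}\Big](1+o_n(1)).\tag{4}$$

*(b) Suppose also that the scale converges in $L_2$, and that either $\inf_n\Delta>0$ or $\sup_n\|s\|_\alpha<\infty$. Then (4) is sharp. There are Gaussian errors in $\mathcal N(v_n)$ under which the maximal MISE of every dealer's estimator is at least the right side of (4), even if their covariance is known.*

For a smooth scale $\sigma(x)$ the extra term is $v_n\|\sigma\|^2$, which is the usual long-memory term. For a fixed scale that depends on $\mathbf z$ it is $O(n^{-1})$, so (2) survives arbitrary dependence.

Under the conditions of (b) with $v_n=1$, the risk (2) is attainable if and only if $\Delta\,n^{1/(4\alpha+2)}\to\infty$. As an example, take the setting of JE's simulations: $f=1$, $w=w(x)$ and $\sigma=e^{\lambda z/2}$. If $\lambda\to0$ and $n\lambda^2\to\infty$, arbitrary dependence adds $48/(n\lambda^2\int w)$ to the risk, to first order.

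### 2.2 Unknown Nuisance Functions

The statistician cannot cope with arbitrary dependence. Suppose that all errors equal one random sign. With probability $1/2$, the pairs $(m,\sigma)$ and $(m-c,\sigma+c)$ then produce identical data. We therefore ask that $\bar\epsilon$ vanish, however slowly.

Let $n^{-1/4}\le a_n\to0$. Let $\mathcal N^*(a_n)$ be the class of error laws with $\mathbb E\epsilon_l=0$, $\mathbb E\epsilon_l^2=1$, $\mathbb E\epsilon_l^4\le L$, under which the event

$$\Omega_n:=\big\{|\bar\epsilon|\le a_n,\ \ \overline{|\epsilon|}\ge L^{-1},\ \ \overline{\epsilon^2}\le L\big\}$$

has probability at least $1-L/n$. By Gaussian concentration, for $L\ge3$ and large $n$ the class contains every centered Gaussian vector with unit variances whose covariance matrix has norm at most $na_n^2/(3\ln n)$. Thus $a_n=1/\ln n$ covers covariances of order $|l-k|^{-\gamma}$ for every $\gamma>0$.

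For $\beta>0$, let $\mathcal S(\beta,\delta)$ be the class of scales with values in $[L^{-1},L]$, Hölder norm of order $\beta$ at most $L$, and

$$\|u\|\ge\delta,\qquad \|u\|_\infty\le L\|u\|.$$

The last condition excludes narrow spikes. Define

$$\rho_n^2:=\frac1{n\delta_n^2}+\frac{\delta_n^{-(D+1)/\beta}}{(n\delta_n^2)^2}.\tag{5}$$

**Theorem 2.2.** *Let Assumption 2.1 hold, let $\delta_n\to0$, and let $L$ exceed a constant depending on $(D,\beta)$. For all large $n$ there is an error law in $\mathcal N^*(a_n)$ such that*

$$\inf_{\tilde m}\ \sup_{\sigma\in\mathcal S(\beta,\delta_n)}\ \sup_{m\in\mathcal E(\alpha,Q)}\mathrm{MISE}(\tilde m,m)\ge c\min(a_n,\rho_n)^2.\tag{6}$$

*The estimators may use $f$, $w$, the error law and all class parameters. If they may also use $\sigma$, then (6) holds with $\rho_n^2$ replaced by $(n\delta_n^2)^{-1}$.*

To attain (6) it is not necessary to estimate the scale accurately. Put $\tau:=\bar\epsilon/\overline{|\epsilon|}$. Then

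$$Y_l-\tau|Y_l-m(X_l)|=m(X_l)+\sigma(X_l,\mathbf Z_l)(\epsilon_l-\tau|\epsilon_l|).\tag{7}$$

The new errors sum to zero, and the left side does not involve the scale. We estimate the single number $\tau$ and iterate (7).

Put the observations in random order and set $b_n:=\lceil\ln n\rceil$. One *stage* of the estimator takes a pilot $\tilde m\in\mathcal E(1,L)$ and $N\ge n^{1/2}$ unused observations. It splits them into sets $I_1,I_2$ of size $r:=\lceil N/b_n\rceil$ and a remainder $I_3$. Write $V_l^*:=|Y_l-\tilde m(X_l)|$.

*Step 1.* Divide $[0,1]$ into $N$ equal bins, and write $x\sim x'$ for points in the same bin. Divide $[0,1]^{D+1}$ into $K=k^{D+1}$ equal cubes, and let $\mathcal V$ be the space of functions constant on these cubes. For an index set $I$ and values $V_l$, define $T_I(V)\in\mathcal V$ by requiring, for all $g\in\mathcal V$,

$$\langle T_I(V),g\rangle=\frac{N}{|I|(|I|-1)}\sum_{l\ne l'\in I}A_lA_{l'}1\{X_l\sim X_{l'}\}V_l\,[g(X_l,\mathbf Z_l)-g(X_{l'},\mathbf Z_{l'})].\tag{8}$$

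With $I,I'$ the two halves of $I_3$, set

$$\hat\tau:=\frac{\langle T_I(Y),T_{I'}(V^*)\rangle}{\langle T_I(V^*),T_{I'}(V^*)\rangle},\tag{9}$$

truncated to $[-La_n,La_n]$. Take $\hat\tau=0$ if the denominator is not positive.

*Step 2.* On each cube of side $1/b_n$, let $\hat\sigma$ be the average of $V_l^*$ over the complete cases from $I_1$, truncated to $[L^{-2},L^2]$. Take $\hat\sigma=1$ on empty cubes.

*Step 3.* Let $M:=\lceil N^{2/5}\rceil$. For $i=2,3$, regress $Y_l-\hat\tau V_l^*$, $l\in I_i$, on $\varphi_0,\dots,\varphi_{M-1}$ by least squares with weights $A_l\hat\sigma^{-2}(X_l,\mathbf Z_l)$. Call the coefficient vector $\hat\theta^{(i)}$, taking zero if it is not unique. Consider the filters $\lambda_j=(1-(j/J')^{\alpha'})_+$ with

$$\alpha'\in\{1+i/b_n:0\le i\le b_n^2\},\qquad J'\in\{(1+1/b_n)^i:i\ge0\},\quad J'\le M/2.$$

Choose the filter minimizing $\sum_j(\lambda_j\hat\theta_j^{(3)}-\hat\theta_j^{(2)})^2$. The output of the stage is the $L_2$ projection of $\sum_j\lambda_j\hat\theta^{(3)}_j\varphi_j$ on $\mathcal E(1,L)$.

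Let $T$ be the largest integer with $a_n^T\ge1/n$. Starting from $\tilde m=0$, run stages $i=T,\dots,1$ of sizes $N_i:=\lceil na_n^{i/2}\rceil$, each output being the next pilot. Then run stage 0 on the remaining $n(1-o_n(1))$ observations, and call its output $\hat m$. This estimator uses only the data, $L$, $a_n$ and $k$.

**Proposition 2.1.** *Let Assumption 2.1 hold. The following bounds are uniform over $m\in\mathcal E(\alpha,Q)$ and over error laws in $\mathcal N^*(a_n)$.*

*(a) If the scale is fixed, $\Delta>0$ and $k=b_n$, then $\mathrm{MISE}(\hat m,m)\le\mathcal P_n(1+o_n(1))$.*

*(b) Let $\delta_n\le1$ and $k=C_0\lceil C_0\delta_n^{-1/\beta}\rceil$, where $C_0=C_0(L,D,\beta)$ is a sufficiently large integer. Then, uniformly over $\sigma\in\mathcal S(\beta,\delta_n)$,*

$$\mathrm{MISE}^{1/2}(\hat m,m)\le\mathcal P_n^{1/2}(1+o_n(1))+C\min(a_n,\rho_n).$$

Part (a) is sharp, because $\mathcal N^*(a_n)$ contains independent normal errors for $L\ge3$ and large $n$. It needs no smoothness of $f$, $w$ or $\sigma$. By comparison, the adaptive result of JE assumes smooth $f$ and $w$ and independent observations, although it allows the error law to vary with the covariates.

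**Corollary 2.1.** *Under the assumptions of Theorem 2.2, the minimax MISE over $\mathcal E(\alpha,Q)$, $\mathcal S(\beta,\delta_n)$ and $\mathcal N^*(a_n)$ is of order $\psi_n^2+\min(a_n,\rho_n)^2$. Set*

$$\delta_n^*:=\max\Big(n^{-\frac1{4\alpha+2}},\ n^{-\frac{(2\alpha+2)\beta}{(2\alpha+1)(4\beta+D+1)}}\Big).$$

*If $\delta_n/\delta_n^*\to\infty$, the statistician attains (2). If $\delta_n/\delta_n^*\to0$, not even its rate is attainable. For the dealer the same statements hold with $n^{-1/(4\alpha+2)}$ in place of $\delta_n^*$. The two thresholds coincide if and only if $D+1\le4\alpha\beta$.*

Thus the number of auxiliary covariates, which has no effect on the rate under independence, can determine the rate under dependence.

## 3. Proofs

Permuting the observations at random preserves Assumption 2.1 and both error classes. In the upper bounds we therefore take the errors to be exchangeable. Note that $\mathcal E(\alpha,Q)\subset\mathcal E(1,L)$. We write $\sigma_l:=\sigma(X_l,\mathbf Z_l)$, and likewise for other functions.

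Pinsker's filter is $\lambda_j=(1-(j/J)^\alpha)_+$ with $J^{2\alpha+1}=(\alpha+1)(2\alpha+1)Qn/(\alpha\pi^{2\alpha}d)$. Put $h_\lambda:=\sum_j\lambda_j\langle h,\varphi_j\rangle\varphi_j$. Since $\varphi_j^2=1+2^{-1/2}\varphi_{2j}$ for $j\ge1$, Bessel's inequality gives $\sum_j\lambda_j^2\int\varphi_j^2/\mathcal I=d\sum_j\lambda_j^2+O(J^{1/2})$. Riemann sums now yield the standard relations

$$\sup_{\mathcal E(\alpha,Q)}\|m-m_\lambda\|^2+\frac1n\sum_j\lambda_j^2\int\frac{\varphi_j^2}{\mathcal I}\le\mathcal P_n(1+o_n(1)),\tag{10}$$

$$\frac dn\sum_j\lambda_j=\mathcal P_n(1+o_n(1)),\qquad \frac dn\sum_{j\ge1}\frac{(\pi j)^{2\alpha}\lambda_j}{1-\lambda_j}\to Q.\tag{11}$$

### 3.1 Proof of Theorem 2.1

*Upper bound.* Take $N$ observations and a pilot $\tilde m$ built from other observations. Put $h:=m-\tilde m$ and $\Gamma:=N\Delta^2+v_n^{-1}$, and let $\lambda$ be Pinsker's filter for sample size $N$. Define an $L_2[0,1]$-valued weight and an estimator by

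$$W(x,\mathbf z):=\sum_j\frac{\lambda_j\varphi_j(x)}{\sigma(x,\mathbf z)\mathcal I(x)}\varphi_j-\frac N\Gamma\eta(x,\mathbf z)s_\lambda,\qquad \check m:=\tilde m_\lambda+\frac1N\sum_lA_lW_l\frac{Y_l-\tilde m(X_l)}{\sigma_l}.$$

By (3), $\int p\eta\sigma^{-1}d\mathbf z=0$ for every $x$, and hence $\mathbb E\{A\eta\}=\Delta^2$. It follows that

$$\mathbb E\{AWh/\sigma\}=h_\lambda,\qquad \mathbb E\{AW\}=\frac{s_\lambda}{v_n\Gamma},\qquad \mathbb E\{A\|W\|^2\}=\sum_j\lambda_j^2\int\frac{\varphi_j^2}{\mathcal I}+\frac{N^2\Delta^2\|s_\lambda\|^2}{\Gamma^2}.$$

Condition on all errors and on the pilot. The summands are then independent, and $\check m$ has mean $m_\lambda+t\,s_\lambda/(v_n\Gamma)$, where $t$ is the average of the $N$ errors. Its integrated variance is at most $N^{-2}\mathbb E\{A\|W\|^2\}\sum_l(|\epsilon_l|+L\|h\|_\infty)^2$.

We have $\mathbb Et=0$, $\mathbb Et^2\le v_n+1/N$ and $v_n\Gamma\ge1$. Also $(v_n\Gamma^2)^{-1}+N\Delta^2\Gamma^{-2}=\Gamma^{-1}$. By (10),

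$$\mathrm{MISE}(\check m,m)\le\big[1+L(\mathbb E\|h\|_\infty^2)^{1/2}\big]^2\big[\mathcal P_N+\|s\|^2/\Gamma\big](1+o_N(1)).\tag{12}$$

First apply (12) with $\tilde m=0$ to $\lceil n\min(\Gamma_n,n)^{-1/2}\rceil=o(n)$ observations. For them $\Gamma\ge\Gamma_n^{1/2}$, so the result is consistent. Project it on $\mathcal E(1,L)$ to get a pilot. Then $\|h\|_\infty^2\le\|h\|^2+2\|h\|\|h'\|\le C\|h\|$, so $\mathbb E\|h\|^2_\infty\to0$. Applying (12) to the remaining observations proves (4).

*Lower bound.* Suppose first that $\sup_n\|s\|_\alpha<\infty$. Take Gaussian errors with unit variances and common correlation $v':=\min(v_n,\Gamma_n^{-1/2})$, and put $n':=n/(1-v')$. The covariance matrix $\Sigma$ of any subset of the errors satisfies

$$y^\top\Sigma^{-1}y=\min_t\{|y-t\mathbf 1|^2/(1-v')+t^2/v'\}.$$

Let $\mathcal Q$ be the bilinear form of the Fisher information about $m$. Using $t=0$ and $t=1$ respectively, we get

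$$\mathcal Q(h,h)\le n'\int h^2\mathcal I,\qquad \mathcal Q(s,s)\le n'\Delta^2+1/v'\le\Gamma_n(1+o_n(1)).\tag{13}$$

Fix a small $\varepsilon>0$. A Fejér mean of the limit of $\mathcal I^{-1/2}$ gives a cosine polynomial $q$ with $\|q\|_\infty\le C$ and $\|q^2\mathcal I-1\|\le\varepsilon$ for large $n$. Then $|\|q\|^2-d|\le C\varepsilon$.

Let $\lambda$ be Pinsker's filter with $n'$ and $(1-\varepsilon^{1/2})Q$ in place of $n$ and $Q$. Put $g_0:=s$, and $g_j:=q\varphi_j$ for $\varepsilon J\le j<J$. Consider the prior $m=\sum_j\xi_jg_j$ with independent centered normal $\xi_j$ of variances

$$\nu_0:=\frac1{\varepsilon\Gamma_n},\qquad \nu_j:=\frac{\lambda_j}{n'(1-\lambda_j)}.$$

For $j\ne0$ we have $\|g_j\|=\|q\|$ and $\|g_j\|_\alpha^2=(\pi j)^{2\alpha}\|q\|^2(1+o_n(1))$. So (11) gives $\mathbb E\|m-\xi_0s\|_\alpha^2\le(1-\varepsilon^{1/2}/2)Q$. As a function of the standardized $\xi_j$, this norm has squared Lipschitz constant $O(J^{2\alpha}/n)=O(1/J)$. Gaussian concentration gives $\mathbb P(m\notin\mathcal E(\alpha,Q))\le Ce^{-cJ}+Ce^{-c\Gamma_n}$, with $c$ depending on $\varepsilon$.

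Estimators may be taken in $\mathcal E(\alpha,Q)$. By the Cauchy–Schwarz inequality, the maximal risk is then at least the Bayes risk minus $o(\psi_n^2+\Gamma_n^{-1})$.

We bound the Bayes risk by the van Trees method (Gill and Levit, 1995). Let $S_j$ be minus the derivative in $\xi_j$ of the joint log density of the data and the coefficients. Integration by parts gives

$$\mathbb E\{S_j(m-\tilde m)\}=g_j,\qquad \mathbb ES_jS_k=\mathcal Q(g_j,g_k)+1\{j=k\}/\nu_j.$$

Put $U_0:=\Gamma_n^{-1}S_0s$ and $U_1:=\sum_{j\ne0}(\lambda_j/n')S_jg_j$. Then

$$\mathbb E\|m-\tilde m\|^2\ge2\mathbb E\langle m-\tilde m,U_0+U_1\rangle-\mathbb E\|U_0+U_1\|^2.$$

By (13), the terms involving only $U_0$ contribute at least $(1-\varepsilon-o_n(1))\|s\|^2/\Gamma_n$.

For $U_1$, use (13) and the identity $n'+1/\nu_j=n'/\lambda_j$ to get

$$\mathbb E\|U_1\|^2\le\frac{\|q\|^2}{n'}\sum_{j\ne0}\lambda_j+\frac1{n'}\sum_{j,k\ne0}\Big|\int\varphi_j\varphi_kq^2\Big|\,\Big|\int\varphi_j\varphi_k(q^2\mathcal I-1)\Big|.$$

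The double sum is at most $C\varepsilon J$ by the Cauchy–Schwarz and Bessel inequalities. Hence, by (11), the terms involving only $U_1$ contribute at least $(1-C\varepsilon^{1/2})\mathcal P_n$.

Finally, $\mathbb E\langle U_0,U_1\rangle=\Gamma_n^{-1}\mathcal Q(s,h)$, where $h=\sum_{j\ne0}(\lambda_j/n')\langle g_j,s\rangle g_j$ has norm $O(1/n)$. By (13) this cross term is $O((n\Gamma_n)^{-1/2})=o(\psi_n^2+\Gamma_n^{-1})$. Letting $\varepsilon\to0$ proves (b) in this case.

With independent normal errors and without $g_0$, the same argument gives the lower bound $\mathcal P_n(1+o_n(1))$ and needs no condition on $s$. This also proves (b) when $\inf_n\Delta>0$, because then $\Gamma_n^{-1}=O(n^{-1})$. ∎

### 3.2 Proof of Theorem 2.2

We reveal the missing responses, which can only help. The plan is to trade a constant in $m$ against a common shock in the errors, under a random scale. Put $\delta:=C_2\delta_n$ with $C_2$ chosen below, $k:=\lceil\delta^{-1/\beta}\rceil$ and $K:=k^{D+1}$. Fix an even integer $j_0\ge1+(D+1)/(4\beta)$.

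*The scales.* Let $\zeta_{\mathbf i}$, $\mathbf i\in\mathbb Z^{D+1}$, be independent with the $j_0$-point Gauss–Hermite quadrature law. This law has no atom at zero and shares its first $2j_0-1$ moments with the standard normal law. For $\mathbf x=(x_0,\dots,x_D)=(x,\mathbf z)$, set

$$G(\mathbf x):=\sum_{\mathbf i}\zeta_{\mathbf i}\prod_{\nu=0}^D\chi(kx_\nu-i_\nu),\qquad \sigma_G:=e^{\delta G}.$$

Here $\chi\ge0$ is infinitely differentiable and is chosen as follows.

- In the *dense* case $K\le2\cdot4^{D+1}Ln$, it is nonzero and supported in $(0,1)$.
- In the remaining *sparse* case, it is supported in $(-1,1)$ and $\sum_i\chi^2(\cdot-i)=1$. Then at every point $G(\mathbf x)$ has the first $2j_0-1$ standard normal moments.

On each grid cube, $G$ is a rescaled copy of one of finitely many continuous functions, and each of them depends on $\mathbf z$. This is clear in the dense case. In the sparse case, along an edge parallel to the $z_1$ axis, $G$ is a nonzero linear form evaluated on a quarter circle.

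Hence the auxiliary part of $\sigma_G$ satisfies $\|u\|\ge c\delta$ and $\|u\|_\infty\le C\delta$. The Hölder norm of $\sigma_G$ is at most $C(1+\delta k^\beta)\le C$. These constants depend only on $(D,\beta)$. So for suitable $C_2$ and large $L$, every $\sigma_G$ belongs to $\mathcal S(\beta,\delta_n)$.

*The errors.* Let $\phi(y)\propto(1+y^2/3)^{-3}$, a density with unit variance and finite fourth moment, and put $\phi_t:=\phi(\cdot-t)$. Define

$$T_\vartheta g(y):=e^{-\vartheta}g(e^{-\vartheta}y),\qquad \mathcal Dg(y):=-(yg(y))',$$

so that $\partial_\vartheta T_\vartheta=T_\vartheta\mathcal D$. We have $|\phi^{(i)}(y)|\le C_i(1+|y|)^{-i}\phi(y)$. Therefore each function $(T_\vartheta\mathcal D^i\phi_t)(y+t)$, and its derivative in $t$, is $O(\phi(y))$ uniformly over $y$ and $|\vartheta|,|t|\le1$. Set

$$g_t:=\sum_{i=0}^{j_0-1}\frac{(-\delta^2/2)^i}{i!}\mathcal D^{2i}\phi_t.\tag{14}$$

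For small $\delta$ this is a probability density, because $\mathcal D^{2i}\phi_t/\phi_t$ is bounded and $\int\mathcal Dg=0$. Its mean is $t(1+O(\delta^2))$, and $g_{-t}(y)=g_t(-y)$. The correction in (14) undoes the mixing over the scale, so that isolated observations carry almost no information.

Let $\mathbb P_t$ be the law of the data when $G$ is drawn as above and $Y_l=-t+e^{\delta G_l}\xi_l$, with independent $\xi_l\sim g_t$. Given $G_l$, the density of $Y_l$ divided by $\phi$ is $\ell_t(y,G_l):=(T_{\delta G_l}g_t)(y+t)/\phi(y)$. Taylor's formula gives, uniformly in $y$ and $|t|\le1$,

$$\ell_t=1+\delta G_lF_t(y)+O(\delta^2),\qquad \partial_t\ell_t=\delta G_l\dot F(y)+O(\delta^2).\tag{15}$$

Here $F_t(y)=-1-(y+t)\phi'(y)/\phi(y)$ and $\dot F=-\phi'/\phi$ are bounded and have mean zero under $\phi$.

**Lemma 3.1.** *Fix $n_0$ design points and mix over $G$. The Fisher information about $t$ in their responses is at most $C\min(n_0\delta^2,n_0^2\delta^4)$. In the sparse case with $n_0=1$, it is at most $C\delta^{4j_0}$.*

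*Proof.* If $G$ is revealed, the information is at most $Cn_0\delta^2$ by (15), and mixing cannot increase it. So it remains to consider $n_0\delta^2\le1$.

Put $\Lambda_G:=\prod_l\ell_t(y_l,G_l)$ and $S_G:=\partial_t\ln\Lambda_G$, and take norms under the product of $n_0$ copies of $\phi$. For fixed $G$, both $\ln\Lambda_G$ and $S_G$ are sums of $n_0$ independent terms of size $O(\delta)$ with means $O(\delta^2)$. By Hoeffding's inequality, each moment of $\Lambda_G^{\pm1}$ is bounded and

$$\|S_G\|_8+\|\Lambda_G-1\|_8\le C\delta n_0^{1/2}.$$

The mixture $\Lambda:=\mathbb E_G\Lambda_G$ satisfies $\partial_t\Lambda=\mathbb E_GS_G+\mathbb E_G\{S_G(\Lambda_G-1)\}$. The first term is $O(n_0\delta^2)$ by (15), since $\mathbb EG_l=0$. Thus $\|\partial_t\Lambda\|_4\le Cn_0\delta^2$. Jensen's inequality gives $\|1/\Lambda\|_2\le C$. The information is at most $\|\partial_t\Lambda\|_4^2\|1/\Lambda\|_2\le Cn_0^2\delta^4$.

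In the sparse case, the matched moments and (14) give

$$\mathbb E_GT_{\delta G_l}g_t=\sum_{i<j_0}\frac{(\delta^2/2)^i}{i!}\mathcal D^{2i}g_t+O(\delta^{2j_0}\phi)=\phi_t+O(\delta^{2j_0}\phi).$$

After the shift $y\mapsto y+t$ the leading term is free of $t$, and the remainder keeps its order when differentiated in $t$. So for one observation $\Lambda=1+O(\delta^{2j_0})$ and $\partial_t\Lambda=O(\delta^{2j_0})$. ∎

*Total information.* Given the design, the sample splits into independent clusters, whose informations add.

In the dense case the clusters are the grid cubes, and $\mathbb E\sum n_0^2\le n+Ln^2/K\le Cn^2/K$.

In the sparse case, link two design points if their sup-distance is less than $2/k$, and take the connected components. Counting self-avoiding paths, the expected number of ordered pairs of distinct points in a common cluster is at most

$$n\sum_{j\ge1}(4^{D+1}Ln/K)^j\le Cn^2/K.$$

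So clusters with $n_0\ge2$ contribute at most $Cn^2\delta^4/K$. Single points contribute at most $Cn\delta^{4j_0}\le Cn\delta^4/K$, by the choice of $j_0$.

In both cases the information in $\mathbb P_t$ is at most $C\min(n\delta^2,n^2\delta^4/K)\le C\rho_n^{-2}$. Take $t_0:=c\min(a_n,\rho_n)$ with $c$ small. The squared Hellinger distance between $\mathbb P_{t_0}$ and $\mathbb P_{-t_0}$ is then at most $Ct_0^2\rho_n^{-2}\le1/4$.

*The risk.* Toss a fair coin once, and according to its outcome draw all $\xi_l$ from $g_{t_0}$ or all from $g_{-t_0}$. Put $\epsilon_l:=\xi_l/\varsigma$, where $\varsigma^2:=\int y^2g_{t_0}\to1$. These errors have mean zero, unit variance and bounded fourth moment. Markov's inequality gives $\mathbb P(|\bar\epsilon|>a_n)\le C(na_n^2)^{-2}\le C/n$, and Chebyshev's inequality handles the rest of $\Omega_n$. So the error law belongs to $\mathcal N^*(a_n)$ for large $L$.

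Take $m=\mp t_0/\varsigma$ and average over $G$. With probability $1/2$ the coin shows $\pm$, and then the data, with responses multiplied by $\varsigma$, have law $\mathbb P_{\pm t_0}$. Le Cam's two-point bound gives a maximal risk of at least $ct_0^2$, which is (6). If $G$ is revealed, the information is at most $Cn\delta^2$, and the last assertion follows in the same way. ∎

### 3.3 Proof of Proposition 2.1

Consider one stage. Put $h:=m-\tilde m$ and $\mu:=\overline{|\epsilon|}$. For an index set $I$, let $t_I$ and $\mu_I$ be the averages of $\epsilon_l$ and $|\epsilon_l|$ over $I$. The set $I$ is a simple random sample, and $\epsilon_l-\tau|\epsilon_l|$ has zero average over the whole sample. Hence

$$\mathbb E(t_I-\tau\mu_I)^2+\mathbb E(\mu_I-\mu)^2\le C/|I|.\tag{16}$$

Let $\mathcal G$ be the event that $\Omega_n$ holds and the averages of $\epsilon_l^2$ over $I_1,I_2,I_3$ are at most $L+1$. The fourth moment condition gives $\mathbb P(\mathcal G^c)\le C/r=o(\psi_N^2)$. The loss is bounded, so we may work on $\mathcal G$, where $|\tau|\le La_n$.

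Let $\delta:=\|u\|$ in case (a) and $\delta:=\delta_n$ in case (b). Set

$$\varrho_N^2:=\frac1{N\delta^2}+\frac K{(N\delta^2)^2},\qquad B_N:=\min(a_n,\varrho_N)^2+r^{-1}+a_n^2\,\mathbb E\|h\|^2.$$

**Lemma 3.2.** $\mathbb E\{(\hat\tau-\tau)^21_{\mathcal G}\}\le CB_N$.

*Proof.* Truncation gives the bound $Ca_n^2$. So we may assume that $\varrho_N$ is below any prescribed constant.

*Approximation.* Let $F^\circ$ be the function obtained by averaging $F$ over each strip bin$\,\times[0,1]^D$, and let $\Pi$ be the projection on $\mathcal V$. We claim that, for a small $c_0=c_0(L)$,

$$\|\sigma-\sigma^\circ-\Pi u\|\le c_0\|u\|,\qquad \|\sigma-\sigma^\circ\|_\infty\le C\|u\|.\tag{17}$$

In case (a) this holds for large $n$, since step functions approximate in $L_2$.

In case (b), $|\sigma-\sigma^\circ-u|\le CN^{-\min(\beta,1)}$. This is a small multiple of $\delta$, because both $N\delta^2$ and $N\delta^{1/\beta}$ are large when $\varrho_N$ is small. On cubes of side $C_0/k$, the function $u$ is within $CC_0^{-\beta}\delta$ of a Taylor polynomial. Averaging such a polynomial over the cubes of side $1/k$ has relative $L_2$ error at most $C/C_0$. So $\|u-\Pi u\|\le c_0\|u\|/2$ for large $C_0$, and (17) follows.

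Introduce the bilinear form

$$\mathcal B(F,g):=\frac N2\iint1\{x\sim x'\}(F-F')(g-g')\,p\,p',$$

where primes denote values at $(x',\mathbf z')$. It vanishes when $F$ is constant on strips, and $\mathcal B(F,F)\asymp\|F-F^\circ\|^2$.

Define $\kappa\in\mathcal V$ by $\langle\kappa,g\rangle=\mathcal B(\sigma,g)$ for $g\in\mathcal V$. Since $\|\sigma-\sigma^\circ\|\ge\|u\|$, (17) gives $\mathcal B(\sigma,\Pi u)\ge c\|u\|^2$. Therefore $\|\kappa\|\asymp\|u\|$.

*Variances.* Condition on all errors and on the pilot. For $V=Y$ or $V=V^*$ we have $|V_l|\le C(1+|\epsilon_l|)$. The part of (8) involving observation $i$ is at most

$$\frac CN\sum_{l\ne i}(1+|\epsilon_i|+|\epsilon_l|)1\{X_i\sim X_l\}(|g_i|+|g_l|).$$

Given observation $i$, these terms are independent, and each is nonzero with probability at most $L/N$. So the second moment of the sum is at most $C$ times the sum of the second moments. On $\mathcal G$ this bounds the second moment of the display by $CN^{-2}(1+\epsilon_i^2)\|g\|^2$. The Efron–Stein inequality yields

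$$\mathrm{Var}\,\langle T_I(V),g\rangle\le C\|g\|^2/N.\tag{18}$$

*Means.* The conditional mean of (8) is $\mathcal B(\bar V,g)$, where $\bar V(x,\mathbf z)$ is the average of $V$ over the errors in $I$, with the covariates held fixed. For $V=Y$, $\bar V=m+t_I\sigma$. For $V=V^*$, $\bar V=\mu_I\sigma+e(h,\sigma)$, where

$$e(y,\varsigma):=|I|^{-1}\sum_{l\in I}\big(|y+\varsigma\epsilon_l|-\varsigma|\epsilon_l|\big).$$

The function $e$ is 1-Lipschitz in $y$. The derivative in $\varsigma$ of a summand vanishes unless $\varsigma|\epsilon_l|\le|y|$, so it is at most $2L|y|$ in absolute value for $\varsigma\ge1/L$. Hence

$$|e(h,\sigma)-e(h^\circ,\sigma^\circ)|\le|h-h^\circ|+2L|h^\circ||\sigma-\sigma^\circ|.$$

Poincaré's inequality gives $\|m-m^\circ\|+\|h-h^\circ\|\le C/N$. Together with (17), this shows that the conditional means satisfy

$$\|\mathbb ET_I(Y)-t_I\kappa\|\le C/N,\qquad \|\mathbb ET_I(V^*)-\mu_I\kappa\|\le C/N+C\|u\|\|h\|.\tag{19}$$

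The same bounds hold for $I'$. In particular, all these means have norm $O(\|u\|)$.

*The ratio.* Let $H_1$ and $H_2$ be the numerator and denominator of (9). Each is an inner product of conditionally independent vectors in dimension $K$. By (18), each has conditional variance at most $C\|u\|^2/N+CK/N^2\le C\|u\|^4\varrho_N^2$.

Considering separately whether $H_2\ge\mu^2\|\kappa\|^2/2$ or not, we get

$$|\hat\tau-\tau|\le C\|u\|^{-2}\big(|H_1-\tau H_2|+a_n|H_2-\mu^2\|\kappa\|^2|\big).$$

By (19), the conditional means of the two differences, divided by $\|u\|^2$, are at most

$$C\big(|t_I-\tau\mu_I|+\varrho_N+a_n\|h\|\big)\quad\text{and}\quad C\big(|\mu_I-\mu|+|\mu_{I'}-\mu|+\varrho_N+\|h\|\big).$$

Now (16) completes the proof. ∎

*Least squares.* Let $I$ be $I_2$ or $I_3$. Let $m_M$ be the projection of $m$ on the first $M$ cosines, and let $\theta$ be its coefficient vector. Then $\|m-m_M\|^2\le CN^{-4\alpha/5}=o(\psi_N^2)$.

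Put $\xi_l:=\epsilon_l-\tau|\epsilon_l|-(t_I-\tau\mu_I)$, so that $\sum_I\xi_l=0$. We have $Y_l-\hat\tau V_l^*=m_M(X_l)+\sigma_l\xi_l+R_l$, where

$$|R_l|\le|m-m_M|(X_l)+L|t_I-\tau\mu_I|+L|\hat\tau-\tau||\epsilon_l|+La_n|h(X_l)|.$$

By (16) and Lemma 3.2, the average of $R_l^2$ over $I$ has expectation on $\mathcal G$ at most $CB_N+o(\psi_N^2)$.

Let $\hat G$ and $\hat H$ be the empirical Gram matrices of the $M$ cosines over $I$, with weights $A_l\hat\sigma_l^{-2}$ and $A_l\hat\sigma_l^{-4}\sigma_l^2$. Given $\hat\sigma$, their expectations have eigenvalues in $[c,C]$. By Hoeffding's inequality, outside an event of probability $o(1/N)$ all entries are within $N^{-0.45}$ of their expectations. The deviations in operator norm are then $O(N^{-0.05})$. From now on we remove this event from $\mathcal G$.

We may thus write $\hat\theta^{(i)}=\theta+\zeta^{(i)}+R^{(i)}$, where the last two terms come from $\sigma_l\xi_l$ and $R_l$, and $|R^{(i)}|^2\le C|I|^{-1}\sum_IR_l^2$.

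Condition on everything except the order of the errors within $I=I_i$. This fixes $\mathcal G$, $\tilde m$ and $\hat\sigma$, and the order is uniformly distributed. Therefore $\zeta^{(i)}$ has mean zero and

$$\mathrm{Cov}(\zeta^{(i)})\preceq\frac{|I|^{-1}\sum_I\xi_l^2}{|I|-1}\,\hat G^{-1}\hat H\hat G^{-1}.\tag{20}$$

The numerator is bounded on $\mathcal G$, and its expectation there is at most $(1+La_n)^2$.

*Choice of the filter.* The grid contains a filter $\lambda^*$ whose parameters are those of Pinsker's filter for size $N$, rounded up. Its bias is no larger, and its sum of squares is asymptotically the same.

Put $x_\lambda:=(\lambda_j\hat\theta_j^{(3)}-\theta_j)_j$. Let $\Xi$ be $|R^{(2)}|$ plus the largest absolute projection of $\zeta^{(2)}$ on the directions $x_\lambda-x_{\lambda^*}$. The selected filter $\hat\lambda$ satisfies

$$|x_{\hat\lambda}|^2-|x_{\lambda^*}|^2\le2\Xi\,|x_{\hat\lambda}-x_{\lambda^*}|,\qquad\text{hence}\qquad|x_{\hat\lambda}|\le|x_{\lambda^*}|+2\Xi.$$

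There are $O(b_n^4)$ directions, and they do not depend on the observations in $I_2$. So (20) gives $\mathbb E\{\Xi^21_{\mathcal G}\}\le Cb_n^4/r+CB_N+o(\psi_N^2)$. The final projection does not increase the loss. Therefore the output of the stage satisfies

$$\mathrm{MISE}^{1/2}\le\mathcal R_N^{1/2}+o(\psi_N)+C\min(a_n,\varrho_N)+Ca_n(\mathbb E\|h\|^2)^{1/2},\tag{21}$$

where $\mathcal R_N:=\|m-m_{\lambda^*}\|^2+\sum_j\lambda_j^{*2}\,\mathbb E\{(\zeta_j^{(3)})^21_{\mathcal G}\}$. By (20), $\mathcal R_N\le C\psi_N^2$.

*The sharp constant.* Suppose that $\mathbb E\|h\|^2\to0$. We show that $\mathcal R_N\le\mathcal P_N(1+o_n(1))$. The scales under consideration form a precompact set in $L_2$, and so do the functions $1/\mathcal I$. The approximations below are therefore uniform.

Step 2 uses $b_n^{D+1}=o(r)$ cubes. By Chebyshev's inequality, the average in a cube is close to the $p$-weighted average of $\mu_{I_1}\sigma+e(h,\sigma)$ over that cube, and $|e(h,\sigma)|\le|h|$. Thus $\|\hat\sigma-\mu\sigma\|\to0$ in probability.

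Replacing $\hat\sigma$ by $\hat\sigma/\mu$ does not change $\hat G^{-1}\hat H\hat G^{-1}$. After this replacement, $\hat G$ and $\hat H$ are within $o(1)$ of Gram matrices whose weight functions are bounded and approach $\mathcal I$ in $L_2$, in probability.

Let $q$ be the Fejér mean of $1/\mathcal I$ of degree $\lfloor M/2\rfloor$, and identify cosine polynomials with their coefficient vectors. Uniformly in $j<M/2$ we have $\hat G(q\varphi_j)=\varphi_j+o_P(1)$, so $\hat G^{-1}\varphi_j=q\varphi_j+o_P(1)$. Consequently

$$(\hat G^{-1}\hat H\hat G^{-1})_{jj}=\int\varphi_j^2/\mathcal I+o_P(1).$$

All these quantities are bounded on $\mathcal G$. So (10) and (20) give the claim.

*The iteration.* Let $x_i$ be the MISE after stage $i$, and let $x_{T+1}=\|m\|^2$. Put $U:=\psi_n^2+\min(a_n,\varrho_n)^2$. Since $(n/N_i)^2\le a_n^{-i}$, (21) gives $x_i\le Ca_n^{-i}U+Ca_n^2x_{i+1}$ for $1\le i\le T$. Hence

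$$a_n^2x_1\le U\sum_{i=1}^T(Ca_n)^i+(Ca_n^2)^{T+1}=o(U)+O(1/n),$$

because $a_n^{T+1}<1/n$. Also $x_1\to0$ by (21), so the sharp constant applies at stage 0. Finally, $\varrho_n^2=O(1/n)$ in case (a) and $\varrho_n\asymp\rho_n$ in case (b). Applying (21) to stage 0 proves both assertions. ∎

### 3.4 Proof of Corollary 2.1

The order of the risk follows from Theorem 2.2, Proposition 2.1(b), and the lower bound for independent normal errors in Section 3.1. The last is applied to scales in $\mathcal S(\beta,\delta_n)$ that tend to 1, such as $\sigma_G$.

Since $a_n/\psi_n\to\infty$, the threshold is found by equating each term of (5) with $\psi_n^2$. This gives the two entries of $\delta_n^*$. For the dealer, use Theorem 2.1(a) with $v_n=1$ and the last assertion of Theorem 2.2. The second entry of $\delta_n^*$ exceeds the first exactly when $(4\alpha+4)\beta<4\beta+D+1$, that is, when $D+1>4\alpha\beta$. ∎

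## 4. Conclusion and Future Work

Auxiliary covariates in the scale make the sharp minimax risk (2) robust to dependence in the errors. The dealer needs only $\Delta\gg n^{-1/(4\alpha+2)}$, whatever the dependence. Over the classes of Section 2.2 the statistician needs $\delta_n\gg\delta_n^*$. Neither threshold can be lowered.

Three questions remain open here. We have not found the statistician's exact constant when $\delta_n\asymp\delta_n^*$. The estimator in Proposition 2.1(b) adapts to $\alpha$, $Q$, $f$, $w$ and the error law, but it uses $\beta$ and $\delta_n$. Finally, the lower bounds concern classes of error laws, and the law used for Theorem 2.2 is not Gaussian. Errors known to be Gaussian may permit a lower threshold.

## REFERENCES

Angrist, J. D., and Krueger, A. B., (1995), "Split-sample instrumental variables estimates of the return to schooling," *Journal of Business & Economic Statistics*, 13: 225–235.

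Aronow, P. M., and Lopatto, P., (2026), "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170.

Chao, J. C., and Swanson, N. R., (2005), "Consistent estimation with a large number of weak instruments," *Econometrica*, 73: 1673–1692.

Chen, S., Dahl, G. B., and Khan, S., (2005), "Nonparametric identification and estimation of a censored location-scale regression model," *Journal of the American Statistical Association*, 100: 212–221.

Efromovich, S., (1999), "How to overcome the curse of long-memory errors," *IEEE Transactions on Information Theory*, 45: 1735–1741.

Efromovich, S., (2013), "Nonparametric regression with the scale depending on auxiliary variable," *The Annals of Statistics*, 41: 1542–1568.

Gill, R. D., and Levit, B. Y., (1995), "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1: 59–79.

Granichin, O., (2004), "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Transactions on Automatic Control*, 49: 1830–1835.

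Guo, H., and Koul, H. L., (2008), "Asymptotic inference in some heteroscedastic regression models with long memory design and errors," *The Annals of Statistics*, 36: 458–487.

Jiang, T., and Efromovich, S., "Nonparametric regression with response missing at random and the scale depending on auxiliary covariates," manuscript, The University of Texas at Dallas.

Kotekal, S., and Kundu, S., (2023), "Optimal heteroskedasticity testing in nonparametric regression," arXiv:2310.12424.

Kulik, R., and Raimondo, M., (2009), "Wavelet regression in random design with heteroscedastic dependent errors," *The Annals of Statistics*, 37: 3396–3430.

Lewbel, A., (2012), "Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models," *Journal of Business & Economic Statistics*, 30: 67–80.

Newey, W. K., and Powell, J. L., (1987), "Asymmetric least squares estimation and testing," *Econometrica*, 55: 819–847.

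Pinsker, M., (1980), "Optimal filtering of square-integrable signals in Gaussian noise," *Problems of Information Transmission*, 16 (2): 52–68.

Yang, Y., (2001), "Nonparametric regression with dependent errors," *Bernoulli*, 7: 633–655.
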